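# One Alignment for All ε: Completeness of Randomness Alignment with Ghost Samples for Laplace Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy proofs for mechanisms built from Laplace noise usually take the form of a *randomness alignment*. This is an injection that turns the noise used on one input into noise that gives the same output on an adjacent input. The injection does not mention the privacy parameter $\epsilon$, so one proof serves every $\epsilon$. We ask whether every true privacy claim has such a proof.

We show that it does, provided that the alignment may rewrite *ghost samples*, which the program never reads, and is charged the net growth of the $\ell_1$ norm of the noise. Consider any almost surely terminating program that uses $\epsilon$ only as the inverse scale of its Laplace noise. For each pair of inputs and each $t\ge0$, we construct one alignment whose failure probability equals, at every $\epsilon$, the least $\delta$ for which the $(t\epsilon,\delta)$-privacy inequality holds. For computable programs with discrete outputs and rational $t$, the alignment is computable and consists of constant shifts and sign changes. For loop-free programs with continuous Laplace noise, linear tests, and finite inputs and outputs, we characterize exactly when a finite piecewise-affine certificate exists. In particular, every rational pure privacy budget above the optimal one has a certificate that can be checked in linear arithmetic. Finally, we show that no fixed number of ghost samples suffices.

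## 1 Introduction

Differential privacy [11] requires an algorithm to produce similar output distributions on adjacent databases. A typical algorithm has a parameter $\epsilon$ that sets the scale of its noise, and its designer claims $(t\epsilon,\delta(\epsilon))$-privacy for every $\epsilon>0$. Such claims are easy to get wrong, and two ways of establishing them mechanically have been developed.

The first is to exhibit a coupling or a randomness alignment [1, 5, 10, 21, 22, 23]. For Sparse Vector, one shifts the noise of the threshold by 1 and the noise of each successful query by 2. These instructions do not mention $\epsilon$, which is why they prove the claim for all $\epsilon$ at once.

The second is to calculate. Barthe, Chadha, Jagannath, Sistla and Viswanathan [3] showed that privacy for all $\epsilon$ is undecidable for a language Simple, and decidable for a fragment DiPWhile with finite inputs and outputs. Their procedure expresses output probabilities in terms of $\epsilon$ and $e^\epsilon$, and compares them in a decidable theory with exponentiation. It does not produce an alignment.

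Undecidability means that no tool can find and check a proof of every true claim. It leaves open a more basic question: *if a program is private for all $\epsilon$, does one alignment always explain why?* Known completeness theorems for couplings [2, 4] do not answer this. They start from two output distributions, so the witnesses that they supply change with $\epsilon$.

We answer the question for *Laplace programs*, the almost surely terminating programs that use $\epsilon$ only as the inverse scale of their Laplace samples. These may have unbounded loops, nonlinear arithmetic, and real inputs and outputs. They include every almost surely terminating Simple program without user-defined distributions. The answer is yes, after two changes to the usual notion of alignment:

1. The alignment may read and rewrite finitely many samples beyond those that the program uses. We call these *ghost samples*.
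2. It is charged the net growth of the $\ell_1$ norm of the noise, rather than the total distance by which the samples move.

Neither change can be dropped.

The key observation is that the norm of the first $n$ samples is a sufficient statistic for $\epsilon$. One can therefore match noise vectors of norm $s$ with noise vectors of norm $s+t$ by comparing volumes, without knowing $\epsilon$. As ghost samples accumulate, the norm becomes independent of the output. The mass that cannot be matched then converges to the optimal $\delta$, for every $\epsilon$ simultaneously.

**Contributions.**

- We prove that alignments are complete for pure and approximate privacy of Laplace programs, with no loss in either parameter (Theorem 8).
- For computable programs with discrete outputs and rational $t$, we show that computable shifts and sign changes suffice (Theorem 9).
- For loop-free programs with continuous Laplace noise, linear tests, and finite inputs and outputs, we determine exactly when a finite piecewise-affine certificate exists (Theorem 14). Checking a certificate involves neither integration nor exponentials.
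- We show that alignments with boundedly many ghost samples can fail at every finite cost once inputs or outputs are infinite. They can also fail at the exact optimal cost when both are finite (Theorem 16).

These results concern the proof method. We do not claim that an existing type system is complete, or that our alignments can be found efficiently. Two technical proofs are in the appendices.

## 2 Primer on differential privacy

Let $\mathcal U$ be a set of inputs with a symmetric adjacency relation $\Phi$, and let $\mathcal V$ be a standard Borel space of outputs. We write $p^u_\epsilon$ for the output distribution of a program on input $u$ with parameter $\epsilon>0$.

**Definition 1.** For $t\ge0$, put
$$\Delta_t^{u,u'}(\epsilon)=\sup_{O}\big(p^u_\epsilon(O)-e^{t\epsilon}p^{u'}_\epsilon(O)\big),$$
where $O$ ranges over the Borel subsets of $\mathcal V$. The program is *$(t\epsilon,\delta)$-differentially private at $\epsilon$* if $\Delta_t^{u,u'}(\epsilon)\le\delta$ for all $(u,u')\in\Phi$. When $\delta=0$ we say that it is $t\epsilon$-differentially private.

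Equivalently, $\Delta_t^{u,u'}(\epsilon)$ is the mass of the positive part of the signed measure $p^u_\epsilon-e^{t\epsilon}p^{u'}_\epsilon$.

**Laplace noise.** A *tape* is a real sequence $\eta=(\eta_1,\eta_2,\dots)$. Under the measure $\mu_\epsilon$, its entries are independent with density $\frac\epsilon2e^{-\epsilon|z|}$. A prefix $\eta\in\mathbb R^n$ therefore has density
$$\rho_\epsilon(\eta)=(\epsilon/2)^ne^{-\epsilon\|\eta\|},\qquad \|\eta\|=|\eta_1|+\dots+|\eta_n|.\tag{1}$$
For $E\subseteq\mathbb R^n$, we write $\mu_\epsilon(E)$ for the probability that the prefix of length $n$ lies in $E$. Volume means Lebesgue measure. The distance between two measures is the total variation norm of their difference.

## 3 Motivating Example

Consider a program with an input bit $b$, whose two values are adjacent. It draws $\eta_1$, outputs 1 if
$$\eta_1\in[1,2)\cup[2+2b,\,3+2b),$$
and outputs 0 otherwise. With $z=e^{-\epsilon}$,
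$$\frac{p^0_\epsilon(1)}{p^1_\epsilon(1)}=\frac{z+z^2}{z+z^4}=\frac1{1-z+z^2}\le e^\epsilon .$$

No rearrangement of $\eta_1$ alone explains this inequality. A length-preserving injection from $[1,3)$ into $[1,2)\cup[4,5)$ must cover almost all of its target. It sends points below 3 arbitrarily close to 5, so it proves no bound better than $e^{2\epsilon}$.

Now draw a ghost sample $\eta_2$. Keep its sign, write $w=|\eta_2|$, and apply the following map.

| Condition | New value of $(\eta_1,w)$ | Growth of the norm |
|---|---|---|
| $\eta_1\in[1,2)$ and $w\ge2$ | $(\eta_1,\ w+1)$ | $1$ |
| $\eta_1\in[2,3)$ and $w<1$ | $(\eta_1-1,\ w+2)$ | $1$ |
| $\eta_1\in[2,3)$ and $w\ge1$ | $(\eta_1+2,\ w-1)$ | $1$ |
| $\eta_1\in[4,5)$ | $(\eta_1-2,\ w)$ | $-2$ |
| otherwise | unchanged | $0$ |

Up to null sets, this is an area-preserving bijection. It turns a run on input 0 into a run on input 1 with the same output, and by (1) it lowers the density by a factor of at most $e^\epsilon$. In the third row, the ghost sample pays for half of the shift.

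For the opposite direction, subtract 2 from $\eta_1$ on $[4,5)$ and add 1 on $[2,4)$. Together, the two maps prove $\epsilon$-differential privacy for all $\epsilon$.

## 4 Preliminaries

### 4.1 Laplace programs

**Definition 2.** A *Laplace program* $P$ assigns to each input $u$ and each $n\geq1$ a Borel set $H^u_n\subseteq\mathbb R^n$ and a Borel map $P(u,\cdot):H^u_n\to\mathcal V$, such that:

- $H^u_n\times\mathbb R\subseteq H^u_{n+1}$, and extending a prefix does not change the output;
- $\mu_\epsilon(H^u_n)\to1$ as $n\to\infty$, for every $\epsilon>0$.

The output $P(u,\eta)$ is then defined for almost every tape, and $p^u_\epsilon$ is its law under $\mu_\epsilon$.

For instance, $H^u_n$ can be the set of prefixes on which the program halts within $n$ steps. We use two subclasses.

A Laplace program is *computable* if its inputs and outputs are finite strings and an algorithm, given $u$, enumerates pairs $(Q,o)$ with the following properties. Each $Q$ is an open rational box contained in some $H^u_n$, the output on $Q$ is $o$, and the boxes cover $\mu_\epsilon$-almost all tapes for every $\epsilon$.

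Call a set *semilinear* if it is a finite Boolean combination of rational half-spaces. A Laplace program is *finite linear* if $\mathcal U$ and $\mathcal V$ are finite, there is an $m$ with $H^u_m=\mathbb R^m$ for all $u$, and all the sets
$$A^u_o=\{\eta\in\mathbb R^m:P(u,\eta)=o\}$$
are semilinear.

**Example 3.** The built-in distributions of Simple [3] can be drawn from the tape without knowing $\epsilon$.

- A sample of $\mathsf{Lap}(a\epsilon,c)$ is $c+\eta_i/a$.
- A sample of $\mathsf{DLap}(a\epsilon,c)$ is $c+\lfloor|\eta_i|/a\rfloor-\lfloor|\eta_{i+1}|/a\rfloor$.
- For the exponential mechanism with weights $e^{a\epsilon F(v)}$, choose $v$ uniformly, using signs of samples as fair coins. Accept if a fresh sample has $|\eta_i|\ge a(\max F-F(v))$, and repeat otherwise.

Symbolic execution of the resulting program enumerates rational polyhedra on which it halts, and their boundaries are null. So every Simple program that terminates almost surely and avoids the user-defined `choose` statement is a computable Laplace program. If it is loop-free and uses only continuous Laplace sampling, it is finite linear. This covers the Sparse Vector and Noisy Max instances studied in [3].

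### 4.2 Alignments

**Definition 4.** An *alignment of cost $t$* from $u$ to $u'$ is a countable family of *rules*. Rule $j$ is a volume-preserving Borel injection $\varphi_j:E_j\to H^{u'}_{n_j}$, defined on a Borel set $E_j\subseteq H^u_{n_j}$. We require:

1. $P(u',\varphi_j(\eta))=P(u,\eta)$ on $E_j$.
2. $\|\varphi_j(\eta)\|\le\|\eta\|+t$ on $E_j$.
3. No tape has prefixes in two of the sets $E_j$, and no tape has prefixes in two of the sets $\varphi_j(E_j)$.

Its *failure probability* is $\mathrm{fail}(\epsilon)=1-\sum_j\mu_\epsilon(E_j)$. It has *length $n$* if $n_j\le n$ for all $j$. In that case we may extend the rules by the identity and assume that every $n_j$ equals $n$.

The rules do not depend on $\epsilon$. It matters that each one sees only a finite prefix, since $\epsilon$ can be recovered from the whole tape by the law of large numbers.

**Lemma 5.** Every alignment of cost $t$ from $u$ to $u'$ satisfies $\mathrm{fail}(\epsilon)\ge\Delta^{u,u'}_t(\epsilon)$ for all $\epsilon>0$.

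*Proof.* Fix $O$, and let $F_j$ be the part of $E_j$ on which the output lies in $O$. By (1), volume preservation and condition 2, we have $\mu_\epsilon(F_j)\le e^{t\epsilon}\mu_\epsilon(\varphi_j(F_j))$. Summing over $j$ and using conditions 1 and 3 gives $p^u_\epsilon(O)-\mathrm{fail}(\epsilon)\le e^{t\epsilon}p^{u'}_\epsilon(O)$. ∎

**Remark.** The acyclic alignments of Ding et al. [10] preserve volume, and in our units their cost is a bound on $\|\varphi(\eta)-\eta\|$. Such a bound implies condition 2 by the triangle inequality, but it is too strong for completeness. The program that outputs the sign of $\eta_1$ on one input, and the sign of $-\eta_1$ on the other, leaks nothing. Yet aligning it requires moving $\eta_1$ by at least $|\eta_1|$.

We use one classical result from measure theory.

**Theorem 6** (Rokhlin [19]). Let $\pi:X\to Y$ be a Borel map between standard Borel spaces, and let $\nu$ be a finite Borel measure on $X$. Suppose that almost all conditional measures of $\nu$ given $\pi$ are atomless. Then there is a Borel map $\xi:X\to[0,1]$ such that $(\pi,\xi)$ is an isomorphism, modulo null sets, from $(X,\nu)$ onto $(Y\times[0,1],\ \pi_*\nu\otimes\mathrm{Leb})$.

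## 5 Completeness for Laplace programs

### 5.1 Arbitrary inputs and outputs

Let $S_n=|\eta_1|+\dots+|\eta_n|$, and let $\Gamma_n$ be its law under $\mu_\epsilon$. We first show that ghost samples make the norm independent of the output and insensitive to shifts.

**Lemma 7.** Fix a Laplace program, an input $u$, $\epsilon>0$ and $c\in\mathbb R$. As $n\to\infty$, the distance between the law of $(P(u,\eta),S_n-c)$ and $p^u_\epsilon\otimes\Gamma_n$ tends to 0.

*Proof.* Fix $m$ and write $S_n=S_m+T_n$. The variable $T_n$ is independent of the first $m$ samples. It has a Gamma density, which is unimodal and whose maximum tends to 0. A unimodal density $g$ satisfies $\int|g(s+h)-g(s)|\,ds\le2|h|\max g$. Hence

$$\text{for each fixed }h,\text{ the laws of }T_n+h\text{ and }T_n\text{ are at distance }o(1).\tag{2}$$

Apply (2) with $h=S_m$ and average over the first $m$ samples. By dominated convergence, $\Gamma_n$ is within $o(1)$ of the law of $T_n$. Now apply (2) with $h=S_m-c$. It follows that, given any value of the first $m$ samples, the conditional law of $S_n-c$ is within $o(1)$ of $\Gamma_n$.

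If these samples lie in $H^u_m$, they determine the output. Averaging again shows that the distance in the statement has limit superior at most $2(1-\mu_\epsilon(H^u_m))$. Let $m\to\infty$. ∎

The main result of the paper is that the bound of Lemma 5 is attained at every $\epsilon$ by a single alignment.

**Theorem 8.** Let $P$ be a Laplace program, let $u,u'$ be inputs, and let $t\ge0$. There is an alignment of cost $t$ from $u$ to $u'$ such that
$$\mathrm{fail}(\epsilon)=\Delta^{u,u'}_t(\epsilon)\qquad\text{for every }\epsilon>0.$$
Consequently, for any set $I\subseteq(0,\infty)$ and any function $\delta$, the program is $(t\epsilon,\delta(\epsilon))$-differentially private at all $\epsilon\in I$ if and only if every adjacent pair has an alignment of cost $t$ with $\mathrm{fail}\le\delta$ on $I$.

*Proof.* For $n=4,6,8,\dots$, put $A_n=H^u_{n-2}\times\mathbb R^2$ and $A'_n=H^{u'}_{n-2}\times\mathbb R^2$. Map these sets to $\mathcal V\times\mathbb R$ by
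$$\pi(\eta)=(P(u,\eta),\|\eta\|),\qquad\pi'(\eta)=(P(u',\eta),\|\eta\|-t).$$
Let $\alpha_n$ and $\alpha'_n$ be the images of Lebesgue measure. They do not depend on $\epsilon$, and they are finite on $\mathcal V\times K$ for every bounded interval $K$.

We add one rule $\varphi$ at each stage $n$, always with $\pi'\circ\varphi=\pi$. This equation implies conditions 1 and 2 of Definition 4. It remains true when $\varphi$ is extended by the identity on further coordinates.

*The construction.* At stage $n$, extend the earlier rules to $\mathbb R^n$. Remove their domains from $A_n$ and their ranges from $A_n'$, leaving sets $R$ and $R'$. The removed parts have the same image measure $\kappa$. Hence $R$ and $R'$ have image measures $\alpha_n-\kappa$ and $\alpha'_n-\kappa$. Let $\lambda$ be the minimum of these two measures.

The set $R$ has the form $C\times\mathbb R^2$, and $\pi$ depends on the last two coordinates only through $|\eta_{n-1}|+|\eta_n|$. Given this sum and the other coordinates, $(\eta_{n-1},\eta_n)$ is uniform on the boundary of a square. So the conditional measures given $\pi$ are atomless.

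Apply Theorem 6 separately on each unit interval of values of the norm. This identifies $R$ with $(\mathcal V\times\mathbb R)\times[0,1]$ through a map $(\pi,\xi)$. Let $\theta\le1$ be the density of $\lambda$ with respect to $\alpha_n-\kappa$, and put
$$E=\{\eta\in R:\xi(\eta)<\theta(\pi(\eta))\}.$$
The map $(\pi,\ \xi/(\theta\circ\pi))$ is an isomorphism, modulo null sets, from Lebesgue measure on $E$ to $\lambda\otimes\mathrm{Leb}$.

Construct $E'\subseteq R'$ in the same way. Compose the first isomorphism with the inverse of the second and discard null sets. The result is a volume-preserving Borel bijection $\varphi:E\to E'$ with $\pi'\circ\varphi=\pi$. This is the new rule. Condition 3 holds because $E\subseteq R$ and $E'\subseteq R'$.

*The failure probability.* After stage $n$, the unmatched part of $A_n$ has image measure
$$\alpha_n-\kappa-\lambda=(\alpha_n-\alpha'_n)^+.\tag{3}$$
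The earlier choices have cancelled out of this expression.

Only now do we fix $\epsilon$. Let $X_n$ be the image under $\pi$ of $\mu_\epsilon$ restricted to $A_n$, and define $X'_n$ from $\pi'$ and $A'_n$ in the same way. Writing $s$ for the second coordinate, (1) gives
$$X_n=(\epsilon/2)^ne^{-\epsilon s}\alpha_n,\qquad e^{t\epsilon}X'_n=(\epsilon/2)^ne^{-\epsilon s}\alpha'_n .$$
By (3), the probability that no rule of a stage up to $n$ applies is
$$1-\mu_\epsilon(H^u_{n-2})+(X_n-e^{t\epsilon}X'_n)^+(\mathcal V\times\mathbb R).\tag{4}$$
The probabilities of $A_n$ and $A'_n$ tend to 1. So by Lemma 7, $X_n$ is within $o(1)$ of $p^u_\epsilon\otimes\Gamma_n$, and $X'_n$ is within $o(1)$ of $p^{u'}_\epsilon\otimes\Gamma_n$. Therefore (4) converges to
$$(p^u_\epsilon-e^{t\epsilon}p^{u'}_\epsilon)^+(\mathcal V)=\Delta^{u,u'}_t(\epsilon).$$
It also converges to $\mathrm{fail}(\epsilon)$, which proves the first assertion. The second follows from the first and Lemma 5. ∎

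### 5.2 Computable shifts

The rules supplied by Theorem 6 are abstract. For discrete outputs, they can be replaced by rules like those in Section 3. A *shift rule* is defined on an open rational box and has the form
$$\eta\mapsto(\pm\eta_1+c_1,\dots,\pm\eta_n+c_n),$$
with fixed signs and rational constants $c_i$.

**Theorem 9.** If $P$ is a computable Laplace program and $t\geq0$ is rational, the alignment in Theorem 8 can be chosen to consist of shift rules. An algorithm enumerates them, given $u$, $u'$ and $t$.

*Proof.* Let $N_0$ be the denominator of $t$, and put $N_n=2^nN_0$. An *$n$-cube* is an open cube of the lattice $N_n^{-1}\mathbb Z^n$. Its *level* is the infimum of the norm on it. Its *descendants* are the cubes of later stages whose first $n$ coordinates lie in it. There are finitely many $n$-cubes of each level $\ell$, and each has probability $C_n(\epsilon)e^{-\epsilon\ell}$ for a factor $C_n(\epsilon)$ that is independent of the cube.

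Any two $n$-cubes of levels $\ell$ and $\ell+t$ are related by a shift rule that increases the norm by exactly $t$: translate the vector of absolute values, then assign the signs of the target. Extended by the identity, this rule pairs their descendants, again with level difference $t$.

Say that an $n$-cube is *decided for $(u,o)$* if, for one of the first $n$ enumerated pairs $(Q,o)$ for $u$, every point of the cube has a prefix in $Q$. Descendants inherit this property. Since the boxes are open, almost every tape eventually lies in a decided cube.

At stage $n$, consider each output $o$ and level $\ell$. The *sources* are the $n$-cubes of level $\ell$ decided for $(u,o)$. The *targets* are the $n$-cubes of level $\ell+t$ decided for $(u',o)$. Discard the sources that descend from a source already paired, and do the same for targets. Pair as many of the rest as possible, in lexicographic order, and emit the shift rules. This step depends on only finitely many earlier decisions, namely those at source levels at most $\ell$. The rules can therefore be enumerated by dovetailing.

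Equally many sources and targets are discarded. Hence the number of sources left unpaired is the positive part of the total number of sources minus the total number of targets. It follows that (4) holds with two replacements. The halting events become the events that the $n$-cube of the tape is decided, and $S_n$ becomes the level of that cube,
$$\Lambda_n=\sum_{i\le n}\lfloor N_n|\eta_i|\rfloor/N_n .$$

It remains to prove Lemma 7 for $\Lambda_n$ and $c\in\{0,t\}$. Fix $m$ and write $\Lambda_n=\Lambda_m+T'_n+W_n$, where
$$T'_n=\sum_{m<i\le n}\lfloor N_m|\eta_i|\rfloor/N_m .$$
Since $N_m$ divides $N_n$, the term $W_n$ depends only on the fractional parts of the numbers $N_m|\eta_i|$. The integer and fractional parts of an exponential variable are independent. So the $m$-cube of the tape, $T'_n$ and $W_n$ are independent.

The law of $N_mT'_n$ is negative binomial. It is unimodal and its largest atom tends to 0. Thus (2) holds for $T_n=T'_n+W_n$ and every $h\in N_m^{-1}\mathbb Z$, which includes $h=\Lambda_m$ and $h=\Lambda_m-t$. The proof of Lemma 7 now applies, conditioning on the $m$-cube. That cube determines the output with probability tending to 1 as $m\to\infty$. ∎

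**Corollary 10.** From a computable Laplace program, inputs $u,u'$ and a rational $t\ge0$, one can construct a tape-reading program that diverges with probability exactly $\Delta_t^{u,u'}(\epsilon)$, for every $\epsilon$.

*Proof.* Enumerate the rules, and halt on finding one whose box contains a prefix of the tape. ∎

For pure privacy, then, the alignment can always be written down mechanically. All that remains to be proved is that it applies to almost every tape, and this is the step that the undecidability theorem of [3] prevents one from automating.

## 6 Finite certificates for finite inputs and outputs

Fix a finite linear program that reads $m\ge2$ samples, inputs $u,u'$, and a rational $t\ge0$. We allow error terms of the form $\delta(\epsilon)=\mu_\epsilon(Z)$, where $Z\subseteq\mathbb R^m$ is semilinear. The empty set gives pure privacy. The set $\{|\eta_1|\le\delta_0(|\eta_1|+|\eta_2|)\}$ gives any rational constant $\delta_0\in[0,1]$, and $\{|\eta_1|\ge a\}$ gives $e^{-a\epsilon}$.

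**Definition 11.** A *certificate* for $(u,u',t,Z)$ consists of finitely many disjoint open rational polyhedra whose closures cover $\mathbb R^n$, for some $n\ge m$. Each carries a rational affine map of determinant $\pm1$. The polyhedra are divided into two groups:

- The maps of the first group form an alignment of cost $t$ from $u$ to $u'$.
- The maps of the second group do not increase the norm, and have disjoint images inside $Z\times\mathbb R^{n-m}$.

By (1), the second group shows that $\mathrm{fail}(\epsilon)\le\delta(\epsilon)$ for all $\epsilon$. Apart from the determinants, every condition on a certificate is a sentence of linear real arithmetic.

To construct certificates we need some notation. Let $A\subseteq\mathbb R^n$ be semilinear, and give it a *height* $h(\eta)=\|\eta\|-c$ with $c$ rational. The *profile* of $A$ is the density of the image under $h$ of Lebesgue measure on $A$. Write
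$$(Jf)(s)=\int_{-\infty}^sf(r)\,dr,\qquad\hat f(\epsilon)=\int f(s)e^{-\epsilon s}\,ds .$$
If $A$ has profile $f$, then
$$(\epsilon/2)^n\hat f(\epsilon)=e^{c\epsilon}\mu_\epsilon(A),\qquad A\times\mathbb R^k\text{ has profile }2^kJ^kf.\tag{5}$$

A *grid* is a nonempty finite set of rationals. Its *slabs* are the intervals $[a,b]$ between consecutive points, together with the final half-line $[a,\infty)$. A *type* $\tau$ is a slab paired with an index $i\in\{1,\dots,n\}$. The function $B_\tau$ vanishes off the slab. On the slab it equals
$$\binom{n-1}{i-1}\frac{(b-s)^{i-1}(s-a)^{n-i}}{(b-a)^{n-1}}\quad\text{if the slab is bounded},\qquad(s-a)^{n-i}\quad\text{otherwise}.$$
On each slab these functions are a basis of the polynomials of degree less than $n$. The *coefficients* of a piecewise polynomial will mean its coefficients in this basis.

**Lemma 12.** Let $n\ge2$, and let $A\subseteq\mathbb R^n$ be semilinear with height $h$. There is a grid such that the following holds for every grid containing it. The set $A$ contains finitely many disjoint open rational polyhedra, called *cells*, that exhaust it up to a null set. Each cell has a type $\tau$ and a rational *weight* $w>0$, and its profile is $wB_\tau$. Moreover:

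1. A cell can be cut, up to a null set, into two cells of the same type with any positive rational weights that sum to $w$.
2. Two cells of the same type and weight, possibly from different sets and heights, are related by a rational affine bijection of determinant $\pm1$ that preserves height.

In particular, profiles are piecewise polynomial, and the total weight of the cells of type $\tau$ is the $\tau$-coefficient of the profile.

**Lemma 13.** Let $g$ be piecewise polynomial of degree less than $m$, with finitely many rational breakpoints, and zero near $-\infty$. Suppose that $\hat g(\epsilon)>0$ for all $\epsilon>0$. Then for every sufficiently large $k$ there is a grid such that, on every grid containing it, all coefficients of $J^kg$ (with $n=m+k$) are nonnegative.

These lemmas are proved in Appendices A and B.

**Theorem 14.** For a finite linear program, a certificate for $(u,u',t,Z)$ exists if and only if, for every $O\subseteq\mathcal V$, the margin
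$$G_O(\epsilon)=e^{t\epsilon}p^{u'}_\epsilon(O)+\mu_\epsilon(Z)-p^u_\epsilon(O)$$
is either identically zero or strictly positive on $(0,\infty)$.

*Proof.* Suppose that the condition holds. Give $A^u_o$ and $Z$ the height $\|\eta\|$, and give $A^{u'}_o$ the height $\|\eta\|-t$. Let $f_o$, $f_Z$ and $f'_o$ be the respective profiles, and put
$$g_O=f_Z+\sum_{o\in O}(f'_o-f_o).$$
By (5), $G_O(\epsilon)=(\epsilon/2)^m\hat g_O(\epsilon)$. If $G_O$ is identically zero, then $g_O=0$ by uniqueness of Laplace transforms. Otherwise Lemma 13 applies to $g_O$.

There are finitely many sets $O$. So we can choose one $k$ and one grid for which every $J^kg_O$ has nonnegative coefficients. Enlarge the grid so that Lemma 12 applies to all of $A^u_o\times\mathbb R^k$, $A^{u'}_o\times\mathbb R^k$ and $Z\times\mathbb R^k$.

Fix a type $\tau$, and let $w_o$, $w'_o$ and $w_Z$ be the total weights of that type in these sets. For each $o$, use parts 1 and 2 of Lemma 12 to map cells of $A^u_o\times\mathbb R^k$ of total weight $\min(w_o,w'_o)$ onto cells of $A^{u'}_o\times\mathbb R^k$. These maps preserve the output and increase the norm by exactly $t$. They go into the first group.

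Let $O=\{o:w_o>w'_o\}$. The remaining source cells of type $\tau$ have total weight $\sum_{o\in O}(w_o-w'_o)$. This is at most $w_Z$, because the $\tau$-coefficient of $2^kJ^kg_O$ is nonnegative. So these cells can be cut and mapped into $Z\times\mathbb R^k$, preserving the norm. They go into the second group. Doing this for every type gives a certificate.

Conversely, take a certificate and write $\varphi$ for its maps. Regard all sets as subsets of $\mathbb R^n$. Let $F_1$ and $F_2$ be the parts of $\bigcup_{o\in O}A^u_o$ covered by the two groups, and let $A'=\bigcup_{o\in O}A^{u'}_o$. Then
$$G_O(\epsilon)=\int_{F_1}\big(e^{t\epsilon}\rho_\epsilon\circ\varphi-\rho_\epsilon\big)+\int_{F_2}\big(\rho_\epsilon\circ\varphi-\rho_\epsilon\big)+e^{t\epsilon}\mu_\epsilon\big(A'\setminus\varphi(F_1)\big)+\mu_\epsilon\big(Z\setminus\varphi(F_2)\big).$$
All four terms are nonnegative. The first vanishes exactly when $\varphi$ increases the norm by $t$ almost everywhere on $F_1$. The second vanishes exactly when $\varphi$ preserves the norm almost everywhere on $F_2$. The last two vanish exactly when the sets in them have volume zero. None of these conditions involves $\epsilon$, so $G_O$ vanishes everywhere or nowhere. ∎

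**Corollary 15.** Let $P$ be finite linear, and let $t\ge0$ be real.

1. If $P$ is $t\epsilon$-differentially private for all $\epsilon$, then for every rational $t'>t$, every adjacent pair has a certificate of cost $t'$ with $Z=\emptyset$.
2. If $P$ is $(t\epsilon,\delta_0)$-differentially private for all $\epsilon$, then for all rationals $t'\ge t$ and $\delta_1\in(\delta_0,1]$, every adjacent pair has a certificate of cost $t'$ with constant error $\delta_1$.

*Proof.* In case 1, $p^{u'}_\epsilon(O)$ is either always positive or always zero. If it is positive, so is the margin at $t'$. If it is zero, privacy forces $p^u_\epsilon(O)=0$, and the margin is identically zero. In case 2, every margin is at least $\delta_1-\delta_0$. ∎

Thus the optimal pure privacy budget of a finite linear program is the infimum of the costs that can be certified.

## 7 Limits of bounded alignments

We now show that the unbounded length in Theorem 8 is necessary. So are the finite inputs, the finite outputs and the slack in Corollary 15(1). Call an alignment *total* if its failure probability is zero.

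**Theorem 16.** There are loop-free programs with continuous Laplace noise and linear tests that have the following properties.

1. The first has integer inputs and one output bit, and is $\frac52\epsilon$-differentially private for all $\epsilon$. For every $n$ and $t$, some adjacent pair has no total alignment of length $n$ and cost $t$. Restricted to that pair, the program is finite linear and $\frac12\epsilon$-differentially private.
2. The second has two inputs, outputs a bit and a real number, and is $\frac12\epsilon$-differentially private for all $\epsilon$. In one direction it has no total alignment of any finite length and cost.
3. The third is finite linear and $\epsilon$-differentially private for all $\epsilon$. In one direction it has no total alignment of finite length and cost 1.

*Proof.* (1) The input is $(D,b)$, where $D\ge2$ is an integer and $b$ is a bit. Inputs are adjacent if each coordinate differs by at most 1. The program outputs 1 exactly when
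$$(\eta_1,\eta_2)\in[0,1]^2\cup\big([2D,\infty)\times[0,\infty)\big),\quad\text{or}\quad b=1\text{ and }(\eta_1,\eta_2)\in[D,D+1]\times[0,1].$$
Put $q=(1-e^{-\epsilon})/2$ and $y=e^{-\epsilon D}$. Output 1 has probability $q^2+y^2/4+bq^2y$, which is at most $1/4$.

Both outputs have probability at least $qy$, since $q^2+y^2/4\ge qy$ and $3/4\ge qy$. Flipping $b$ changes these probabilities by $q^2y$, hence by a factor of at most $1+q\le e^{\epsilon/2}$. Changing $D$ by 1 changes the probability of output 1 by a factor of at most $e^{2\epsilon}$, hence by an amount of at most $\epsilon/2$. It therefore changes the probability of output 0 by a factor of at most $1+2\epsilon/3$. This proves both privacy claims.

Suppose that there is a total alignment from $(D,1)$ to $(D,0)$ with cost $t$ and length $n=k+2$. Let $v_k$ be the volume of the unit $\ell_1$ ball in $\mathbb R^k$, with $v_0=1$. Put $r=3D/2$, and take $D>\max(4,2t)$.

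The prefixes of norm at most $r$ that give output 1 on $(D,1)$ have volume at least $v_k[(r-2)^k+(r-D-2)^k]$. Their images give output 1 on $(D,0)$ and have norm at most $r+t<2D$. So the images have $(\eta_1,\eta_2)\in[0,1]^2$, and their volume is at most $v_k(r+t)^k$. If this held for arbitrarily large $D$, dividing by $v_k(D/2)^k$ and passing to the limit would give $3^k+1\le3^k$.

(2) Keep $b$ as the only input, set $D=2+|\eta_3|$, and output $D$ together with the bit. The bound for flipping $b$ holds given each real $D\geq2$, which proves the privacy claim.

Suppose that there is a total alignment from $b=1$ to $b=0$ with cost $t$ and length $k+3$. Consider the event that the output bit is 1 and $D\in[L,L+1]$, and put $r=5L/2$. For large $L$, the same count gives
$$(r-L-1)^k+(r-2L-2)^k\le(r+t-L+2)^k.$$
Letting $L\to\infty$ again gives $3^k+1\le3^k$.

(3) On input 0, output a fair coin. On input 1, output 1 with probability $0,\frac58,0,1,\frac12$ according to whether $\lfloor|\eta_1|\rfloor$ is $0,1,2,3$ or at least 4. The signs of three further samples provide the coins. With $z=e^{-\epsilon}$,
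$$p:=p^1_\epsilon(1)=\frac z2+\frac{z(1-z)(1-2z)^2}8 .$$
Then
$$\frac z2\le p\le\frac12\le1-p\le1-\frac z2\le\frac1{2z},$$
which gives $\epsilon$-differential privacy. The margin from input 0 to input 1, for $t=1$ and $O=\{1\}$, is $(1-z)(1-2z)^2/8$. It vanishes at $\epsilon=\ln2$ and nowhere else. The converse part of the proof of Theorem 14, with $Z=\emptyset$, applies to every total alignment of finite length, and rules this out. ∎

## 8 Related work

Proofs of privacy by coupling were developed by Barthe et al. [5]. Randomness alignment was introduced as a type system by Zhang and Kifer [23]. Both have since been automated [1, 21, 22]. Ding et al. [10] define alignments as maps on an infinite tape and give sufficient conditions for soundness. Their definition is the closest to ours.

Earlier completeness results use other kinds of witness. A Strassen-type theorem characterizes privacy inequalities between two given distributions by approximate liftings [4]. The quantitative logic eRHL is complete for differential privacy of almost surely terminating programs [2], and relative completeness for relational Hoare logic is studied in [24]. These results do not supply one injection of the noise that works for all $\epsilon$, or finite certificates in linear arithmetic. To our knowledge, both are new here.

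The problem of privacy for all $\epsilon$, and the program classes that guided ours, come from [3]. That decision procedure covers more programs than Theorem 14 and needs no slack, but it relies on real arithmetic with exponentials. Chadha, Sistla and Viswanathan [6] decide whether some finite budget exists for a class of automata with unbounded real inputs. Chatterjee et al. [7] give certificates for the violation of privacy.

Our proofs adapt several known ideas. Matching as much mass as possible at each stage is the idea behind the maximal couplings of Griffeath [14] and Goldstein [13]. Conditioning on the norm is standard in de Finetti-type theorems [9]. Computing with samples of an unknown parameter is the subject of Bernoulli factories [16], where Mossel and Peres [17] use Pólya's positivity theorem to obtain finite constructions. The first step of Lemma 13 is a positivity result in the tradition of Fekete and Pólya [12], and the same phenomenon appears in high-order stochastic dominance [20]. Independent noise is used to create stochastic dominance in [18]. The profile of a simplex goes back to Curry and Schoenberg [8], and volume-preserving piecewise-linear maps between polyhedra were studied by Henriques and Pak [15].

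## 9 Conclusions

For almost surely terminating programs that use $\epsilon$ only as the inverse scale of Laplace noise, every true $(t\epsilon,\delta(\epsilon))$-privacy claim has a proof by alignments that do not mention $\epsilon$. These alignments may need unboundedly many ghost samples. For finite linear programs, an arbitrarily small slack yields a finite proof in linear arithmetic.

We leave open the size of the smallest certificates and the cost of finding them. It is also open whether programs with unbounded inputs admit a complete system of finite certificates. By Theorem 16, an alignment-based system would have to describe an unbounded number of ghost samples in a finite way.

## Appendix A Cutting semilinear sets into cells

*Proof of Lemma 12.* Cut $\mathbb R^n$ along the coordinate hyperplanes and the hyperplanes that define $A$. Up to a null set, $A$ is a union of some of the resulting open regions. The closure $Q$ of such a region is a pointed rational polyhedron inside an orthant. On $Q$, the height is affine and attains its minimum at a vertex. Take any grid that contains the heights of all vertices of all these polyhedra.

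*Bounded slabs.* Consider $Q\cap\{a\le h\le b\}$ when it has positive volume. It is a polytope. Each of its vertices is a vertex of $Q$ or lies on one of the two bounding hyperplanes, so each has height $a$ or $b$. Triangulate it without adding vertices.

A simplex of the triangulation has $i$ vertices at height $a$ and $n+1-i$ at height $b$, where $1\le i\le n$. For a uniform point of the simplex, $(h-a)/(b-a)$ is the sum of $n+1-i$ barycentric coordinates. This sum has the Beta$(n+1-i,\,i)$ distribution. So the profile of the simplex is a positive rational multiple of $(b-s)^{i-1}(s-a)^{n-i}$.

*The unbounded slab.* If $Q\cap\{h\ge a\}$ has positive volume, all its vertices have height $a$. Scale its extreme rays to have norm 1, so that each raises the height by 1. Triangulate its homogenizing cone without adding rays. This cuts it into sets
$$\mathrm{conv}(v_1,\dots,v_i)+\mathrm{cone}(r_1,\dots,r_{n+1-i})$$
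in which each point has unique coordinates. Here $1\le i\le n$, because the vertices lie in one hyperplane. On such a set, $h-a$ is the sum of the $n+1-i$ cone coordinates. So its profile is a positive rational multiple of $(s-a)^{n-i}$.

The cells are the interiors of sets of these two forms.

*Part 1.* A cell has $n+1\ge3$ generators in two classes: lower and upper vertices, or vertices and rays. Some class contains two generators $x$ and $x'$. For a rational $\theta\in(0,1)$, put $x''=(1-\theta)x+\theta x'$. Replacing $x'$ by $x''$ gives one cell, and replacing $x$ by $x''$ gives another. They have the original type and partition the original cell up to a null set. Their weights are $\theta w$ and $(1-\theta)w$.

*Part 2.* Take the affine map that matches the generators of the two cells class by class. It is rational. It preserves height, because heights are affine on cells and agree on the generators. It multiplies the profile by the absolute value of its determinant, which is therefore 1. ∎

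## Appendix B Positivity after repeated integration

*Proof of Lemma 13.* After a rational translation, we may assume that the support of $g$ starts at 0.

*Step 1: $J^kg>0$ on $(0,\infty)$ for all large $k$.* Recall that
$$J^{k+1}g(r)=\frac1{k!}\int_0^r(r-s)^kg(s)\,ds.$$
If every $J^jg$ had bounded support, all moments of $g$ would vanish, and so would $g$. Also $\widehat{Jg}(\epsilon)=\hat g(\epsilon)/\epsilon$. In this step we may therefore replace $g$ by some $J^jg$, and assume that it is a nonzero polynomial near $+\infty$.

Then $g(s)\sim c_0s^a$ as $s\downarrow0$ and $g(s)\sim c_\infty s^b$ as $s\to\infty$, with nonzero constants and integers $a,b\ge0$. Put
$$M(\epsilon)=\epsilon^2\int_0^\infty s^2|g(s)|e^{-\epsilon s}\,ds .$$
Substitute $s=y/\epsilon$ and use dominated convergence. As $\epsilon\to\infty$,
$$\hat g(\epsilon)\sim c_0\,a!\,\epsilon^{-a-1},\qquad M(\epsilon)\sim|c_0|\,(a+2)!\,\epsilon^{-a-1}.$$
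The same formulas hold as $\epsilon\to0$, with $c_\infty$ and $b$ in place of $c_0$ and $a$. So the continuous function $M/\hat g$ has finite limits at both ends of $(0,\infty)$, and is bounded by some constant $C$.

For $y\ge0$ and $k\ge1$,
$$0\le e^{-y}-(1-y/k)_+^k\le y^2e^{-y}/k .$$
For $y\le k$, the upper bound follows from $e^y(1-y/k)^k\ge(1-y^2/k^2)^k\ge1-y^2/k$. For $y>k$ it is immediate.

Given $r>0$, take $\epsilon=k/r$. For every $k>C$,
$$\frac{k!}{r^k}\,J^{k+1}g(r)=\int_0^\infty(1-\epsilon s/k)_+^k\,g(s)\,ds\ \ge\ \hat g(\epsilon)-\frac{M(\epsilon)}k\ >\ 0 .$$

*Step 2: choosing the grid.* Return to the original $g$, and let $F=J^kg$ with $k$ large. This function is continuous, piecewise polynomial of degree less than $n=m+k$, and positive on $(0,\infty)$. Start with a grid that contains its breakpoints.

We use the following fact. On a slab $[a,a+\ell]$ inside a fixed bounded interval, the coefficients of a fixed polynomial $f$ are $f(a)+O(\ell)$, uniformly in $a$. Indeed, $f(a+\ell y)-f(a)$ is a polynomial in $y$ with coefficients $O(\ell)$, and the basis functions of a bounded slab sum to 1.

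- *Near infinity.* The last piece of $F$ has a positive leading coefficient. All its derivatives are nonnegative at a large rational $L$, so its coefficients on $[L,\infty)$ are nonnegative.
- *Near zero.* Write $F(s)=s^dF_1(s)$ with $F_1(0)>0$. For a small rational $\ell$, the fact shows that $F_1$ is a nonnegative combination of the products $(\ell-s)^js^{n-1-d-j}$. Multiplying by $s^d$ shows that $F$ has nonnegative coefficients on $[0,\ell]$.
- *In between.* On $[\ell,L]$, the function $F$ has a positive minimum. By the fact, its coefficients are positive on any sufficiently fine subdivision.

Finally, adding grid points preserves nonnegativity. On a smaller bounded slab $[a',b']$, each of the factors $s-a$, $b-s$ and $1$ of an old basis function is a nonnegative combination of $s-a'$ and $b'-s$. On a smaller half-line, $s-a=(s-a')+(a'-a)$ with $a'\geq a$. On slabs to the left of 0, all coefficients vanish. ∎
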